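# Active Depth Estimation with Constant Gains: The Optimal Uniform Convergence Rate and its Price

Claude

*Autonomous unpublished manuscript*

**Abstract.** The speed at which a Structure-from-Motion filter recovers the depth of a point depends on how the camera moves. This paper determines the best exponential rate of the constant-gain filter analyzed by Rodrigues, Miraldo, Dimarogonas and Aguiar, over all motions that satisfy their sign constraints and have excitation at most $\sigma_{\max}$. Measurements are exact, and the rate must hold uniformly in the time at which the filter is started. For gains $k_s,k_\chi$ and $g=\sqrt{k_\chi}\,\sigma_{\max}$, the optimal rate is $k_s/2-\sqrt{k_s^2/4-g^2}$ if $2g\le k_s$, and $2k_s/3$ if $2g>k_s$. It therefore jumps at critical damping. Beyond the jump, a square path attains the optimum for all points and all initial errors at once. We also find the price of the jump: as $\nu=\sqrt{g^2-k_s^2/4}\to0$, the smallest transient constant compatible with a fixed rate $\lambda\in(k_s/2,2k_s/3]$ is $\exp\big((\pi+o(1))(2\lambda-k_s)/\nu\big)$.

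## I. INTRODUCTION

A camera with known velocity can infer the depth of a point from the motion of its image. Incremental Structure-from-Motion (SfM) does so online, with a filter. Its performance can be improved either by changing the filter or by changing the motion.

The first line of work includes the observer of De Luca, Oriolo and Robuffo Giordano [2], and later designs based on concurrent learning [3] or parameter estimation [4]. The second is active SfM. Spica, Robuffo Giordano and Chaumette [5], [6] maximize the instantaneous excitation and tune the gains so that the error imitates a critically damped second-order system. This framework has also been used for lines [7]. Rodrigues et al. [1] introduce sign constraints on the camera velocities that make the point filter stable, and they maximize the excitation under these constraints. Their two strategies and that of [6] converge at almost the same speed in their simulations. This raises the question of whether any motion satisfying the constraints can do better.

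Related questions have been studied in other fields. The decay rate of a linear system cannot exceed minus its trace divided by its dimension. This limit can be reached or approached by adding an unrestricted skew-symmetric term [8], [9], [10], and [9] also estimates the resulting transient constant. In open quantum systems, coalescing eigenvalues give fast relaxation [11], [12], and periodic modulation of the damping can improve on critical damping [11]. Chitour, Mason and Prandi [13] study the opposite extreme, the worst rate of a persistently excited gradient flow. In depth estimation the damping is fixed, and the skew-symmetric term has a prescribed pattern and a bounded amplitude. To our knowledge, the best rate under these restrictions has not been determined.

In this paper we determine it for the filter of [1], with constant scalar gains, exact measurements, and rates that are uniform in the start time. Up to critical damping, no admissible motion improves on a constant velocity. Immediately beyond it, the trace limit is attained by a square path with a suitable side length. For a given adaptation gain and excitation, the critically damped rate can thus be improved by any factor below $4/3$, and by no more. We also determine, to leading order in the exponent, the transient that this improvement requires near critical damping.

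Section II recalls the filter. Section III proves the limit on the rate, and Sec. IV constructs motions that attain it. Section V studies the transient. Section VI gives numerical examples, and Sec. VII concludes.

## II. PRELIMINARIES

### A. Notation

Vectors are bold, and $\|\cdot\|$ denotes the Euclidean norm or the induced matrix norm. For $\mathbf d\in\mathbb R^2$, the vector $\mathbf d_\perp$ is $\mathbf d$ rotated by $\pi/2$. Results are stated for any $k_s>0$. In the lemmas and proofs, the unit of time is chosen so that $k_s=1$.

### B. Background

Let $\mathbf p=[X,Y,Z]^T$ be a static point in the camera frame, with projection $\mathbf s=[x,y]^T=[X/Z,Y/Z]^T$ and inverse depth $\chi=1/Z$. For linear and angular camera velocities $\mathbf v$ and $\mathbf w$,

$$
\dot{\mathbf s}=J_v\mathbf v\chi+J_w\mathbf w,\qquad \dot\chi=v_z\chi^2+J_l\mathbf w\,\chi, \tag{1}
$$

where

$$
J_v=\begin{bmatrix}-1&0&x\\0&-1&y\end{bmatrix},\quad
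J_w=\begin{bmatrix}xy&-(1+x^2)&y\\1+y^2&-xy&-x\end{bmatrix},\quad
J_l=\begin{bmatrix}y&-x&0\end{bmatrix}.
$$

With $\tilde{\mathbf s}=\mathbf s-\hat{\mathbf s}$ and gains $k_s,k_\chi>0$, the filter of [1] is

$$
\dot{\hat{\mathbf s}}=J_v\mathbf v\hat\chi+J_w\mathbf w+k_s\tilde{\mathbf s},\qquad
\dot{\hat\chi}=v_z\hat\chi^2+J_l\mathbf w\,\hat\chi+k_\chi(J_v\mathbf v)^T\tilde{\mathbf s}. \tag{2}
$$

The excitation is $\sigma=\|J_v\mathbf v\|$. Define

$$
\mathbf u=\sqrt{k_\chi}\,\tilde{\mathbf s},\quad \eta=\chi-\hat\chi,\quad
\mathbf h=\sqrt{k_\chi}\,J_v\mathbf v,\quad a=2v_z\chi+J_l\mathbf w .
$$

The errors satisfy $\dot{\mathbf u}=-k_s\mathbf u+\mathbf h\eta$ and $\dot\eta=a\eta-v_z\eta^2-\mathbf h^T\mathbf u$. For $\mathbf z=[\mathbf u^T,\eta]^T$, the linearization at zero is

$$
\dot{\mathbf z}=\begin{bmatrix}-k_sI_2&\mathbf h\\-\mathbf h^T&a\end{bmatrix}\mathbf z . \tag{3}
$$

Let $\Phi(t,t_0)$ be its transition matrix and $K(t,t_0)=\Phi_{33}(t,t_0)$. If $a\le0$, then $\|\mathbf z\|$ is non-increasing, so $\|\Phi(t,t_0)\|\le1$ for $t\ge t_0$.

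## III. CONVERGENCE RATE OF THE ESTIMATOR

This section bounds the rate that a camera motion can produce.

**Assumption 1.** The velocities are bounded and piecewise continuous on $[0,\infty)$, the depth $Z$ is positive, and at all times:

1. $J_l\mathbf w\le0$;
2. $v_z\le0$;
3. $\sigma\le\sigma_{\max}$.

We call such a motion *admissible*. The first two conditions follow from the hypotheses of [1, Theorem 1]. The controllers of [1] use $v_z=0$, in which case the third condition is the speed limit $\|\mathbf v\|\le\sigma_{\max}$. We write $g=\sqrt{k_\chi}\,\sigma_{\max}>0$, so that $\|\mathbf h\|\le g$.

**Definition 1.** A motion *guarantees* $(C,\lambda)$, with $C,\lambda>0$, if for every $t_0\ge0$ the filter started with $\hat{\mathbf s}(t_0)=\mathbf s(t_0)$ and sufficiently small $|\eta(t_0)|$ satisfies

$$
|\eta(t)|\le Ce^{-\lambda(t-t_0)}|\eta(t_0)|,\qquad t\ge t_0 .
$$

This is a property of the motion actually executed, however it was generated. Uniformity in $t_0$ means that a point may be picked up at any time. It is essential to the problem. For one known start time, an underdamped filter can be made exact by moving straight and halting at the first zero of $\eta$, but this does nothing for a point acquired later.

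Differentiating with respect to $\eta(t_0)$ at zero shows that a guarantee implies

$$
|K(t,t_0)|\le Ce^{-\lambda(t-t_0)},\qquad t\ge t_0\ge0 . \tag{4}
$$

**Theorem 1.** *If an admissible motion guarantees $(C,\lambda)$, then $\lambda\le\Lambda$, where*

$$
\Lambda=\begin{cases}\dfrac{k_s}{2}-\sqrt{\dfrac{k_s^2}{4}-g^2},&2g\le k_s,\\[2mm] \dfrac{2k_s}{3},&2g>k_s.\end{cases} \tag{5}
$$

The proof uses two lemmas. The first passes from the depth error to the whole error, and the second removes $a$.

**Lemma 1.** *Let $\|\mathbf h\|\le g$ and let $a$ be locally bounded, of any sign. If (4) holds with $0<\lambda<1$, then $\|\Phi(t,t_0)\|\le C'e^{-\lambda(t-t_0)}$ for some $C'$ and all $t\ge t_0\ge0$.*

*Proof.* Consider the solution of (3) starting at $(\mathbf u_0,\eta_0)$, and subtract $(e^{-(t-t_0)}\mathbf u_0,0)$. The difference starts at $(\mathbf 0,\eta_0)$ and solves (3) with the input $-e^{-(t-t_0)}\mathbf h^T\mathbf u_0$ added to the last equation. Hence

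$$
\eta(t)=K(t,t_0)\eta_0-\int_{t_0}^tK(t,r)\,e^{-(r-t_0)}\mathbf h(r)^T\mathbf u_0\,dr ,
$$

and

$$
|\eta(t)|\le C\Big(|\eta_0|+\frac{g\|\mathbf u_0\|}{1-\lambda}\Big)e^{-\lambda(t-t_0)}.
$$

Integrating $\dot{\mathbf u}=-\mathbf u+\mathbf h\eta$ gives the same rate for $\mathbf u$. ∎

**Lemma 2.** *If an admissible motion guarantees $(C,\lambda)$, then (4) holds, with the same constants, for some system (3) with $a\equiv0$ and a measurable $\mathbf h$ satisfying $\|\mathbf h\|\le g$.*

*Proof.* The sign constraints give

$$
0\le-a\le-2(v_z\chi+J_l\mathbf w)=2\dot Z/Z .
$$

Since $Z(t)\le\|\mathbf p(0)\|+t\sup\|\mathbf v\|$, we have $\int_0^T|a|=O(\log T)$. Split $[0,n^2]$ into $n$ intervals of length $n$. On one of them, say $[t_n,t_n+n]$, the integral of $|a|$ is $O(n^{-1}\log n)$. The transition matrices with and without $a$ are contractions, so on this interval they differ by at most that integral.

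Pass to a subsequence along which $\mathbf h(t_n+\cdot)$ converges weak-\* in $L^\infty$. The limit is bounded by $g$. For fixed $t_0$, the shifted transition matrices without $a$ are uniformly bounded and uniformly Lipschitz in $t$. Any locally uniform limit of them solves the integral equation of the limiting system. By the Arzelà–Ascoli theorem and uniqueness, they converge to its transition matrix. Thus (4) passes to the limit. ∎

*Proof of Theorem 1.* By Lemma 2, we may take $a\equiv0$.

Liouville's formula gives $\det\Phi(t,0)=e^{-2t}$. For any $\lambda'\le\lambda$ in $(0,1)$, Lemma 1 gives $e^{-2t}\le(C')^3e^{-3\lambda't}$. Therefore $\lambda\le2/3$. This is the trace argument used in [8]–[10].

For the remaining case, consider a solution while $\eta>0$. Put $f=\|\mathbf u\|/\eta$ and, where $\mathbf u\ne\mathbf 0$, $\mathbf d=\mathbf u/\|\mathbf u\|$. Direct differentiation gives

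$$
\dot f=(1+f^2)\,\mathbf h^T\mathbf d-f,\qquad
\dot{\mathbf d}=\frac{\mathbf h-(\mathbf h^T\mathbf d)\mathbf d}{f}. \tag{6}
$$

Consequently, almost everywhere,

$$
\dot f\le F(f):=g(1+f^2)-f,\qquad \frac{d}{dt}\log\eta\ge-gf . \tag{7}
$$

If $g\le1/2$, then $\Lambda/g$ is a positive zero of $F$. By comparison, the solution starting at $(\mathbf 0,1)$ has $f\le\Lambda/g$ as long as $\eta>0$. The second inequality in (7) then keeps $\eta$ positive and gives $K(t,t_0)\ge e^{-\Lambda(t-t_0)}$. Hence $\lambda\le\Lambda$. ∎

When $2g>k_s$, little can be gained even by abandoning the sign constraints.

**Proposition 1.** *Replace conditions 1 and 2 of Assumption 1 by $\|\mathbf v\|\le v_{\max}$ and $Z\ge Z_{\min}>0$, where $v_{\max}/Z_{\min}<k_s$. Then every guaranteed rate satisfies $\lambda\le\frac13(2k_s+v_{\max}/Z_{\min})$.*

*Proof.* Since $a=\dot\chi/\chi+v_z\chi$,

$$
\det\Phi(t,0)\ge\frac{Z(0)}{Z(t)}\,e^{-(2+v_{\max}/Z_{\min})t},\qquad Z(t)=O(t).
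$$

By Lemma 1, every $\lambda'\le\lambda$ in $(0,1)$ is at most $(2+v_{\max}/Z_{\min})/3$. This number is less than 1, so it also bounds $\lambda$. ∎

## IV. OPTIMAL ACTIVE DEPTH ESTIMATION

Call a motion *planar* if $v_z=w_x=w_y=0$. A planar motion satisfies both sign constraints for every point. Its error equation is exactly (3), with $a=0$ and

$$
\mathbf h=-\sqrt{k_\chi}\,[v_x,v_y]^T .
$$

This equation depends neither on the point nor on the roll rate $w_z$. Paths are described for $w_z=0$ until Sec. IV-C.

**Theorem 2.** *If $2g\ne k_s$, there are a constant $C$ and a planar motion, with $\|\mathbf v\|=\sigma_{\max}$ and $\dot{\mathbf v}$ bounded, such that*

$$
\|\mathbf z(t)\|\le Ce^{-\Lambda(t-t_0)}\|\mathbf z(t_0)\|,\qquad t\ge t_0\ge0, \tag{8}
$$

*for every point in front of the camera and every initial error. If $2g=k_s$, the same holds with any rate below $\Lambda$.*

Together, Theorems 1 and 2 identify $\Lambda$ as the supremum of the guaranteed rates. We prove Theorem 2 in two cases.

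### A. Case: $2g\le k_s$

Take $\mathbf h=g\mathbf d$ for a constant unit vector $\mathbf d$, and write $\mathbf u=u_1\mathbf d+u_2\mathbf d_\perp$. Over a time $t$,

$$
u_2\mapsto e^{-t}u_2,\qquad
\begin{bmatrix}u_1\\ \eta\end{bmatrix}\mapsto e^{-t/2}e^{tN}\begin{bmatrix}u_1\\ \eta\end{bmatrix},\qquad
N=\begin{bmatrix}-1/2&g\\-g&1/2\end{bmatrix}. \tag{9}
$$

The identity $N^2=(1/4-g^2)I$ proves Theorem 2 in this case.

### B. Case: $2g>k_s$

A constant velocity now gives only the rate $k_s/2$. However, it can transfer the entire depth error into the image error $u_1$. A right-angle turn then places that error in the coordinate $u_2$, where it decays at rate $k_s$. The following motion shares this faster decay among all three coordinates.

**Proposition 2.** *Let $2g>k_s$ and $\nu=\sqrt{g^2-k_s^2/4}$. Let $\tau$ be the unique solution of*

$$
\tan(\nu\tau)=-\frac{2\nu}{k_s}\tanh\frac{k_s\tau}{6},\qquad \frac\pi2<\nu\tau<\pi . \tag{10}
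$$

*Translate the camera at speed $\sigma_{\max}$ around a square of side $\sigma_{\max}\tau$ parallel to the image plane. Then (8) holds with $\Lambda=2k_s/3$ and*

$$
C=\frac{2g+k_s}{2g-k_s}\,e^{k_s\tau/3}. \tag{11}
$$

*Proof.* On the stated interval, the left side of (10) increases from $-\infty$ to $0$, while the right side is negative and decreasing. So $\tau$ exists and is unique.

On each side of the square use the frame $(\mathbf d,\mathbf d_\perp)$ of (9), and orient the square so that the next direction is $\mathbf d_\perp$. At a corner, the coordinates $(u_1,u_2)$ become $(u_2,-u_1)$. Put $E=e^{\tau/6}$ and

$$
B=e^{\tau N}=\cos(\nu\tau)I+\frac{\sin(\nu\tau)}{\nu}N .
$$

The map from the start of one side to the start of the next, multiplied by $e^{2\tau/3}$, is

$$
M=\begin{bmatrix}0&E^{-2}&0\\-EB_{11}&0&-EB_{12}\\EB_{21}&0&EB_{22}\end{bmatrix}. \tag{12}
$$

Equation (10) states that

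$$
EB_{22}-B_{11}/E=2\sinh(\tau/6)\cos(\nu\tau)+\frac{\cosh(\tau/6)}{\nu}\sin(\nu\tau) \tag{13}
$$

vanishes. Let $c=EB_{22}=B_{11}/E$ and $b=B_{12}=-B_{21}>0$. Since $\det B=1$, we have $b^2+c^2=1$. With $D=\operatorname{diag}(E,E^{-1},1)$,

$$
DMD^{-1}=\begin{bmatrix}0&1&0\\-c&0&-b\\-b&0&c\end{bmatrix},
$$

which is orthogonal. Thus the weighted norm $(E^2u_1^2+E^{-2}u_2^2+\eta^2)^{1/2}$ is multiplied by exactly $e^{-2\tau/3}$ from each corner to the next.

It remains to treat incomplete sides. The matrix $e^{tN}$ is the sum of a scaled rotation of norm at most $g/\nu$ and a diagonal matrix of norm at most $1/(2\nu)$. Hence

$$
\|e^{tN}\|\le\beta:=\frac{g+1/2}{\nu},\qquad \beta^2=\frac{2g+1}{2g-1}. \tag{14}
$$

Consider the scaled error $e^{2t/3}\mathbf z$. Within a side, its $(u_1,\eta)$ part grows by a factor of at most $E\beta$, and its $u_2$ part does not grow. At the next corner, the former $u_2$ receives weight $E$ and the other coordinates receive weights at most 1. So the weighted norm at that corner is at most $E\beta$ times the initial Euclidean norm. In the same way, the Euclidean norm during a side is at most $E\beta$ times the weighted norm at its start. Therefore $C=E^2\beta^2$ works. ∎

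The instantaneous turns can be removed with no loss of rate.

**Proposition 3.** *Let $2g>k_s$. With a suitable side length and some finite $C$, (8) also holds for:*

1. *a square with rounded corners, traversed at constant speed $\sigma_{\max}$;*
2. *a square with stops at the corners, traversed with $\|\mathbf v\|\le\sigma_{\max}$ and any prescribed positive bound on $\|\dot{\mathbf v}\|$.*

*Proof.* If a real $3\times3$ matrix has $\det M=1$ and $\operatorname{tr}M=\operatorname{tr}M^{-1}=c\in(-1,1)$, its characteristic polynomial is

$$
(\zeta-1)\big(\zeta^2+(1-c)\zeta+1\big).
$$

The roots are distinct and have modulus one, so the powers of $M$ are bounded. It suffices to obtain this property for the scaled map over one side and one turn. For (12),

$$
\operatorname{tr}M=EB_{22},\qquad \operatorname{tr}M^{-1}=B_{11}/E .
$$

1\) Follow each straight segment of duration $\tau$ by a uniform quarter turn of duration $\epsilon$. The map, scaled by $e^{2(\tau+\epsilon)/3}$, has determinant one and is continuous in $(\tau,\epsilon)$ up to $\epsilon=0$. At $\epsilon=0$, the difference (13) of the two traces changes sign at the root of (10), where $|c|<1$. For small $\epsilon$, the intermediate value theorem gives a nearby $\tau$ at which the traces are equal and lie in $(-1,1)$.

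2\) On each side, accelerate from rest during a fixed time $t_a$, cruise for a time $\tau$, and brake during $t_a$. Choose $t_a$ large enough to meet the acceleration bound. Formula (12) holds with $E=e^{(\tau+2t_a)/6}$ and $B=B_-e^{\tau N}B_+$, where $B_\pm$ are fixed matrices of determinant one. The entries of $B$ are sinusoids in $\tau$. The entry $B_{22}$ is not identically zero, because $e^{\tau N}$ turns any nonzero vector through all directions. Hence $B_{22}-B_{11}/E^2$ has arbitrarily large zeros. At a sufficiently large one, $|c|=|B_{11}|/E<1$. ∎

Part 1 completes the proof of Theorem 2.

**Corollary 1.** *Fix $k_\chi$ and $\sigma_{\max}$, and let $k_s$ be tuned freely. The supremum of the guaranteed rates is $g$ for planar motions of constant velocity, and $4g/3$ for admissible motions.*

*Proof.* For $k_s\ge2g$, both classes have supremum $\Lambda\le g$, with equality at $k_s=2g$. For $k_s<2g$, their suprema are $k_s/2$ and $2k_s/3$, respectively. ∎

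Farther from critical damping, a circle is also optimal.

**Proposition 4.** *If $27g^2>8k_s^2$, a planar circular translation with speed $\sigma_{\max}$ and angular frequency $\omega=\sqrt{g^2/2-k_s^2/9}$ satisfies (8). It guarantees $(2\alpha+\frac12,\,2k_s/3)$, where $\alpha=9g^2/(27g^2-8k_s^2)$. If $27g^2<8k_s^2$, no uniform planar circular translation with speed at most $\sigma_{\max}$ guarantees the rate $2k_s/3$.*

*Proof.* In the frame rotating with $\mathbf h$, system (3) is time-invariant, with characteristic polynomial

$$
P(\zeta)=\zeta\big((\zeta+1)^2+\omega^2\big)+g^2(\zeta+1).
$$

Its roots sum to $-2$. By Lemma 1, the rate $2/3$ requires all of them to have real part $-2/3$. One root is real, so $P(-2/3)=0$, which means $\omega^2=g^2/2-1/9$. With $\xi=\zeta+2/3$, we then have

$$
P=\xi(\xi^2+\mu^2),\qquad \mu^2=3g^2/2-4/9 .
$$

If $27g^2<8$, one root has $\xi>0$. The same argument excludes smaller speeds.

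If $27g^2>8$, the roots are distinct and have real part $-2/3$, which gives (8). The Laplace transform of $K$ is $((\zeta+1)^2+\omega^2)/P(\zeta)$, so

$$
K(t_0+t,t_0)=e^{-2t/3}\Big[\alpha+(1-\alpha)\cos\mu t+\frac{2}{3\mu}\sin\mu t\Big].
$$

Since $4/(9\mu^2)=3\alpha-1$, the oscillating part has amplitude $\sqrt{\alpha^2+\alpha}\le\alpha+\frac12$. ∎

The rotating-frame system is a Bloch equation with pure dephasing. Its triple root at $27g^2=8k_s^2$ is the known third-order exceptional point of that equation [14].

### C. Field of view

With $w_z=0$, the square of Proposition 2 displaces a feature by at most $\sqrt2\,\sigma_{\max}\tau/Z$. If this is too large, roll can be used to shrink the path without changing the estimation error.

Identify the image plane with $\mathbb C$. Each motion of Sec. IV-B has a velocity $v=v_x+iv_y$ with $v(t+T)=iv(t)$ for some $T>0$. Choose a constant roll rate $w_z\in(2\pi/T)\mathbb N$. The world velocity $e^{iw_zt}v(t)$ has the same symmetry, so the path closes after time $4T$. Integration by parts shows that its diameter is $O(1/w_z)$. The constant velocity of Sec. IV-A likewise gives a circle of radius $\sigma_{\max}/w_z$. In both cases,

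$$
\|\mathbf s(t)\|\le\|\mathbf s(0)\|+O(1/w_z)/Z .
$$

Thus any finite set of points strictly inside a circular field of view can be kept visible with no loss of rate, provided a sufficiently large roll rate is available.

## V. TRANSIENT NEAR CRITICAL DAMPING

The constant (11) grows quickly as $g\downarrow k_s/2$. This section shows that the growth is unavoidable and that the square has the best possible exponent.

**Theorem 3.** *Fix $k_s$ and $\lambda\in(k_s/2,2k_s/3]$. For $2g>k_s$, let $C^*(g,\lambda)$ be the infimum of the constants $C$ for which some admissible motion guarantees $(C,\lambda)$. Then*

$$
\lim_{g\downarrow k_s/2}\ \nu\log C^*(g,\lambda)=\pi(2\lambda-k_s).
$$

*Proof.* For the upper bound, use the square of Proposition 2. An interval of length $t\le2\tau$ splits into at most three straight pieces, so (9) and (14) give $\|\Phi\|\le\beta^3e^{-t/2}$ on it. For $t\ge2\tau$, we have $\|\Phi\|\le\beta^2e^{\tau/3-2t/3}$. In their respective ranges, both bounds are at most $\beta^3e^{(2\lambda-1)\tau}e^{-\lambda t}$. Since $\nu\tau<\pi$ and $\nu\log\beta\to0$, the upper bound follows.

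For the lower bound, Lemma 2 allows us to assume (4) with $a\equiv0$. We will find a solution that must pass twice through the region $f\approx1$, where the bound (7) on $\dot f$ is small. Given $\epsilon>0$, call an integer $n\ge0$ *straight* if some unit vector $\mathbf d_n$ satisfies

$$
\int_n^{n+2}\|\mathbf h(t)-\tfrac12\mathbf d_n\|\,dt\le\epsilon .
$$

*Step 1: for some $\epsilon$ depending only on $\lambda$, infinitely many integers are not straight.*

Suppose that all large integers are straight. Comparing two consecutive windows on their overlap gives $\|\mathbf d_{n+1}-\mathbf d_n\|\le4\epsilon$. Let $\mathbf y_n$ be the vector $e^{\lambda n}\mathbf z(n)$, written in the frame defined by $\mathbf d_n$. Since all the transition matrices are contractions,

$$
\mathbf y_{n+1}=G_n\mathbf y_n,\qquad \|G_n-G\|\le5\epsilon e^{\lambda},
$$

where $G$ is $e^\lambda$ times the map (9) with $g=1/2$ and $t=1$.

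On the $u_2$ axis, $G$ has eigenvalue $e^{\lambda-1}<1$. On the $(u_1,\eta)$ plane, its only eigenvalue is $e^{\lambda-1/2}>1$. Choose a norm $|\cdot|_*$ on this plane in which $G$ expands every vector by at least some $\gamma>1$. For small $\epsilon$, every $G_n$ preserves the cone $|u_2|\le|(u_1,\eta)|_*$ and multiplies $|(u_1,\eta)|_*$ by at least $(1+\gamma)/2$ there. Some sequence $\mathbf y_n$ is then unbounded, contrary to Lemma 1.

Fix this $\epsilon$ and any $0<\delta\le\min\{1/4,(\epsilon/12)^2\}$. Assume $g\le1/2+\delta$.

*Step 2: if a solution has $\eta>0$ and $|f-1|\le\delta$ throughout $[n,n+2]$, then $n$ is straight.*

By (6),

$$
\mathbf h^T\mathbf d=\frac{d}{dt}\arctan f+\frac{f}{1+f^2}.
$$

On this window, $f/(1+f^2)\ge1/2-\delta$, and $\arctan f$ changes by at most $2\delta$. Therefore $\int_n^{n+2}\mathbf h^T\mathbf d\ge1-4\delta$, and

$$
\int_n^{n+2}\|\mathbf h-\tfrac12\mathbf d\|^2\le2g^2-(1-4\delta)+\tfrac12\le8\delta .
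$$

The Cauchy–Schwarz inequality gives $\int_n^{n+2}\|\mathbf h-\frac12\mathbf d\|\le4\sqrt\delta$. Also by (6), $\|\dot{\mathbf d}\|\le2\|\mathbf h-\frac12\mathbf d\|$, so $\|\mathbf d(t)-\mathbf d(n)\|\le8\sqrt\delta$. It follows that

$$
\int_n^{n+2}\|\mathbf h-\tfrac12\mathbf d(n)\|\le12\sqrt\delta\le\epsilon .
$$

*Step 3: crossing times.*

Write $F(f)=\big((gf-\frac12)^2+\nu^2\big)/g$. By (7), the time needed for $f$ to rise from $1-\delta$ to $1+\delta/2$ is at least

$$
T=\int_{1-\delta}^{1+\delta/2}\frac{df}{F(f)}
=\frac1\nu\Big[\arctan\frac{gf-1/2}{\nu}\Big]_{f=1-\delta}^{f=1+\delta/2}.
$$

As $g\downarrow1/2$, we have $\nu T\to\pi$. The corresponding integral from $1+\delta/2$ to $1+\delta$ tends to $2/\delta$. For $g$ close enough to $1/2$, this second rise therefore takes more than two time units.

*Step 4: for some $r\ge0$, the solution with $\mathbf z(r)=(\mathbf 0,1)$ has $\eta>0$ and $f\le1+\delta$ on $[r,r+2T]$.*

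By Step 1, choose an integer $n\ge2T$ that is not straight. For $r\in[0,n]$, let $m(r)$ be the largest angle that this solution makes with the positive $\eta$ axis during $[r,n]$. The function $m$ is continuous, and $m(n)=0$. If $m(0)\le\arctan(1+\delta/2)$, take $r=0$.

Otherwise, choose $r$ with $m(r)=\arctan(1+\delta/2)$. On $[r,n]$, the ratio $f$ starts at zero and has maximum exactly $1+\delta/2$. Step 3 gives $n-r\ge T$, and also $f\le1+\delta$ on $[n,n+2]$. Since $n$ is not straight, Step 2 gives a time $t_1\in[n,n+2]$ with $f(t_1)<1-\delta$. By Step 3 again, $f\le1+\delta/2$ on $[t_1,t_1+T]$. Throughout, (7) keeps $\eta$ positive. Since $t_1+T\ge r+2T$, the claim follows.

Finally, (7) and (4) give

$$
e^{-2Tg(1+\delta)}\le K(r+2T,r)\le Ce^{-2\lambda T}.
$$

Thus $\log C\ge2T(\lambda-g(1+\delta))$. Neither this bound nor the required closeness of $g$ to $1/2$ depends on the motion. Hence

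$$
\liminf_{g\downarrow1/2}\ \nu\log C^*\ge\pi(2\lambda-1-\delta).
$$

Letting $\delta\to0$ completes the proof. ∎

## VI. NUMERICAL EXAMPLES

The simulations of [1] use $k_s=10$, $k_\chi=2500$ and a speed of $0.1$ m/s. This gives $g=5=k_s/2$, exactly the discontinuity of (5). The table keeps $k_\chi$ and the speed fixed and changes $k_s$. Its entries are evaluations of the formulas in Sec. IV, not simulation results.

| $k_s$ | Optimal rate (s⁻¹) | Motion | Bound on $\lvert\eta(t_0+t)/\eta(t_0)\rvert$ |
|---|---|---|---|
| 10 | 5 | constant velocity | $(1+5t)e^{-5t}$, exact |
| 9.9 | 6.6 | square, side 43 cm | $2.5\cdot10^8\,e^{-6.6t}$ |
| 9 | 6 | circle, radius 5.3 cm | $17.2\,e^{-6t}$ |
| 8 | 16/3 | circle, radius 4.3 cm | $3.3\,e^{-16t/3}$ |

With the gains of [1], no admissible motion guarantees a rate above 5. Lowering $k_s$ by 1% raises the optimal rate by 32%, although the constant in the second row is very large, in line with Theorem 3. The last two rows have moderate constants. Their bounds lie below the critically damped response from $1.1$ s and $0.4$ s onward, respectively. For depths of at least 1 m, Proposition 1 shows that dropping the sign constraints could add at most $1/30$ s⁻¹ to any of the last three rates.

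## VII. CONCLUSIONS

We determined the optimal uniform convergence rate of the constant-gain depth filter under the sign constraints of [1] and a bound on the excitation. Constant velocity is optimal up to critical damping. Beyond that point, the changes of direction matter as well as the size of the excitation, and a square path attains $2k_s/3$ for all points at once. Near the threshold, the square also has the smallest transient constant to leading order in the exponent. The results do not cover measurement noise or the matrix-valued gains allowed in [5], [6]. When both the field of view and the roll rate are limited, Theorem 1 still applies, but whether its bound can always be attained remains open.
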